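# Identifying Compositional Sequential Interventions from Trajectories under Moment Restrictions: A Design Criterion and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the compositional model of Yu et al. (2024), interventions rescale the $r$ latent coefficients of a unit. Their identification theorem relies on a burn-in period and treats each unit's conditional means as known. We ask what remains identifiable when only the distribution of trajectories is known and the noise is specified by finitely many conditional moments. We assume $r\ge2$, bounded continuous coefficients, bounded outcomes with positive densities, positive effects in general position, and a known nonlinear basis such as a sigmoid recurrent network. Under generic rank conditions, we determine which log-linear effect contrasts and next-step predictions are identified by any design that starts with two idle steps. The answer depends on the steps at which units are randomized among at least $r$ actions. Without such a step no effect is identified, however long the burn-in, even if the distribution of the coefficients is known. With such steps at the end of the schedules, two burn-in steps can suffice for every $r$. Finally, for $T_0$ burn-in steps, one intervention per unit and $L$ follow-up steps, the worst-case ambiguity over a bounded class of models with lagged effects is $T_0^{-1/2}e^{-\Theta(L)}$.

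## 1 Contribution

An experiment with sequential treatments can try only a few of the possible schedules, so predictions for the others must come from structure. Yu et al. [12] propose one such structure. A unit carries a latent vector $\beta\in\mathbb R^r$, and a basis $\phi$ summarizes its past outcomes. Under the actions $s=(d^1,\dots,d^t)$,

$$
\mathbb E[X^t\mid x^{1:t-1},\beta,\mathrm{do}(s)]=\sum_{l=1}^r\phi_l(x^{1:t-1})\,\beta_l\,\psi_{s,l}. \tag{1}
$$

The vector $\psi_s$ is an elementwise product with one factor for each intervention in $s$. Their Theorem 1 identifies these factors from a known basis under rank conditions. Every unit must begin with at least $r$ idle steps, and every intervention must be given to at least $r$ units and be followed by idle steps.

That theorem takes the left side of (1) as known for each unit. However, a unit supplies one noisy trajectory, and the next unit has a different $\beta$. An unlimited number of units reveals only the distribution of trajectories, with $\beta$ integrated out.

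**Scope.** We determine how far the theorem extends to this observable distribution when the noise is restricted through its first $m$ conditional moments. The case $m=1$ is Eq. (1) alone. Under the assumptions of Section 2, we give an exact identification criterion (Theorem 1). It implies that, when effects vary with the lag, some design identifies all of them if and only if at least $r$ distinct interventions exist. Burn-in cannot replace this requirement.

We also measure what burn-in does achieve when each unit receives at most one intervention (Theorem 2). In the worst case over a bounded model class, reducing the ambiguity to $\varepsilon$ takes $\Theta(\varepsilon^{-2})$ burn-in steps if the follow-up is fixed. It takes $\Theta(\log(1/\varepsilon))$ follow-up steps if the burn-in is fixed.

**Challenge.** If the features were exogenous, least squares on the burn-in would estimate each $\beta$ without bias, and the errors would average out across units. In (1), the features depend on past noise. Such dependence is a known obstacle in panel data [5, 9], but the existing counterexamples do not say what an experimenter can achieve by randomizing over long schedules. A lower bound for that question has to reproduce the entire joint distribution, at every history and under every schedule in the design.

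**Problem statement.** Fix integers $r\ge2$ and $K,k,m\ge1$. Actions lie in $\{0,\dots,K\}$, with $0$ the idle action. As in [12], a schedule uses each nonzero level at most once.

A *design* is a set of schedules of length $T$, all beginning with two idle steps. A *prefix* is an initial segment, possibly empty, of one of these schedules. Let $A(s)$ be the set of actions that follow the prefix $s$ in the design. We write $sd$ for concatenation and $s^-$ for $s$ without its last action.

Units are independent and identically distributed, have no covariates, and are assigned to schedules at random. Outcomes lie in $[-1,1]$, and $dx$ denotes the uniform probability measure on this interval. We are given $\phi$ and the law of $X^{1:T}$ under every schedule in the design. The goal is to recover the effects and to predict the response to a next action that the design did not try.

Section 2 gives the criterion and Section 3 the rates. Section 4 discusses earlier work. All proofs are in the appendix.

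## 2 A Structural Criterion for Identification

We use the time-bounded effect family of [12], with window $k$ and positive effects. Level $d\ge1$ has vectors $w_{d,0},\dots,w_{d,k-1}\in(0,\infty)^r$, and

$$
\psi_s=\bigodot_{t'\le t:\ d^{t'}\ne0} w_{d^{t'},\,\min(t-t',\,k-1)},
$$

where $\odot$ is the elementwise product. The *exposure* $e_s\in\{0,1\}^{Kk}$ records which $w_{d,j}$ occur in this product. For a history $h=x^{1:t-1}$, put $a_s(h)=\phi(h)\odot\psi_s$.

**Model family.** Fix known constants $\sigma_0=1$, $\sigma_1=0$, and $\sigma_2,\dots,\sigma_m$. These may be the moments of a centred Gaussian with small variance (Appendix A.1). A *model* $M=(\pi,w,p)$ consists of a law $\pi$ for $\beta$ with bounded support, effects $w$, and a transition density $p_s$ for each nonempty prefix, such that

$$
\int\big(x-a_s(h)\cdot\beta\big)^i\,p_s(x\mid h,\beta)\,dx=\sigma_i,\qquad 0\le i\le m. \tag{2}
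$$

Beyond these moments, the shape of the noise may depend on $s$, $h$ and $\beta$.

Let $f_s(\beta,x^{1:t})$ be the product of the transition densities along $s$, and let $\bar f_s=\int f_s\,d\pi$. Two models are *equivalent* if they have the same $\bar f_s$ for every prefix. A quantity is *identified* at $M$ if all equivalent models give it the same value. Adaptive assignment within the design, based on the observed past, cannot separate equivalent models, because it multiplies both likelihoods by the same factor.

**Targets.** A *contrast* is a vector $\sum_{d,j}\lambda_{d,j}\log w_{d,j}\in\mathbb R^r$, specified by $\lambda\in\mathbb R^{Kk}$. Single effects and composed effects, on the logarithmic scale, are contrasts.

A *new query* is a pair $(s,d)$, where $s$ is a prefix of length $1\le t<T$ and $d\notin A(s)$ is idle or unused in $s$. Write $B_s=\mathbb E_s[\beta\mid X^{1:t}]$ for the posterior mean under $s$. The prediction that Eq. (1) makes for the query is

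$$
F_{s,d}(x^{1:t})=a_{sd}(x^{1:t})\cdot B_s(x^{1:t}). \tag{3}
$$

### 2.1 Limits of a Design: Probes and Resolved Prefixes

Call a prefix $s$ a *probe* if $|A(s)|\ge r$. Call it *resolved* if it is a probe or an initial segment of a probe. Define

$$
V=\operatorname{span}\{e_{sd}:\ s\text{ resolved},\ d\in A(s)\}.
$$

If the design has no probe, then $V=\{0\}$.

**Assumption 1.** *There is $\kappa>0$ such that $\kappa\le\phi_l\le1$ and, for every history $h$, each of the two families*

$$
\{\phi_l(h,x)\}_{l\le r}\qquad\text{and}\qquad\{x^i/\phi_l(h,x)\}_{0\le i\le m,\ l\le r}
$$

*has a Gram matrix in $L^2(dx)$ with smallest eigenvalue at least $\kappa$.*

This holds for every $m$ when $\phi_l(h,x)=\operatorname{sigmoid}(\alpha_lx+c_l(h))$, with distinct $\alpha_l>0$ and bounded $c_l$ (Appendix A.1). In particular, it covers the hidden state of any sigmoid recurrent network with distinct positive input weights.

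**Assumption 2.** *The true model is regular, meaning that $\pi$ has a Lebesgue density and every $p_s$ is bounded above and away from zero. Its effects are in general position, meaning that the matrix $W$ with rows $\mathbf 1,w_{1,0},\dots,w_{K,0}$ has no singular square submatrix.*

**Proposition 1.** *Under Assumptions 1 and 2, the following hold for every design.*

**(i)** *Let $w'$ be sufficiently close to $w$, with $\psi'_{sd}=\psi_{sd}$ for all resolved $s$ and all $d\in A(s)$. Then there is an equivalent regular model $(\pi,w',p')$ with $\|p'-p\|_\infty=O(\|w'-w\|_\infty)$.*

**(ii)** *Let $(s,d)$ be a new query with $s$ unresolved. Then there are equivalent regular models $(\pi,w,p')$, with $p'$ arbitrarily close to $p$, that change $F_{s,d}$ on a set of positive probability.*

Without a probe, part (i) says that a whole neighbourhood of the true effects fits the data exactly. This holds at every model satisfying the assumptions, for every horizon and every $m$, with $\pi$ held fixed.

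### 2.2 Identification and Rank Assumptions

The converse needs two rank conditions. Put $g_s=\phi(X^{1:t})\odot B_s$. For a probe $s$ of length $t$, define

$$
H^s_{ll'}(x^1)=\phi_l(x^1)\ \mathbb E_s\!\left[\frac{g_{s,l'}}{\phi_l(X^{1:t})}\ \middle|\ X^1=x^1\right],\qquad l,l'\le r. \tag{4}
$$

**Assumption 3.** *(a) For each nonempty resolved prefix $s$, the $r$ coordinates of $g_s$ are linearly independent random variables. (b) For each probe $s$, the $r^2$ functions $H^s_{ll'}$ are linearly independent in $L^2(dx)$.*

**Proposition 2.** *Under Assumption 1, fix the design, $\pi$ and $w$. Among regular models, Assumption 3 holds on a set that is open and dense in the supremum norm on transition densities.*

We can now state the criterion.

**Theorem 1.** *Under Assumptions 1–3, for every design:*

**(i)** *the contrast $\lambda$ is identified if and only if $\lambda\in V$;*

**(ii)** *the prediction for a new query $(s,d)$ is identified if and only if $s$ is resolved and $e_{sd}\in V$.*

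*Both statements are unchanged if $\pi$ is known.*

**Corollary 1.** *Let $k\ge2$, and let Assumptions 1–3 hold for the design under consideration.*

**(a)** *If $K\le r-2$, no nonzero contrast and no new query is identified.*

**(b)** *If $K=r-1$, or if no schedule contains two interventions, then no $w_{d,j}$ with $j\ge1$ is identified. Neither is any new query whose prefix contains an intervention.*

**(c)** *If $K\ge r$, all effects are identified by the following $Kr$ schedules of length $k+2$: for each $d\ge1$, follow $00\,d\,0^{k-2}$ by the idle action or by one of $r-1$ chosen levels other than $d$.*

**Notes.** Parts (a) and (b) do not use Assumption 3. In part (c), the trajectories may be much shorter than $r$. Over a finite horizon, the exponential-decay family of [12] with positive values lies inside our family with $k=T$. Proposition 1(i) therefore covers it too: without a probe, all nearby decay parameters fit the data exactly. None of this contradicts Theorem 1 of [12], whose input is stronger than the observable distribution.

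**Interpretation: measuring a posterior.** At a given history, the mean outcome under one action reveals one linear function of $B_s$. Waiting a step gives a second measurement, but of a different vector, since the posterior has been updated in between. Randomizing among $r$ actions gives $r$ measurements of the same vector, and the tower property then recovers all earlier posterior means. With fewer actions, some direction goes unmeasured. That direction varies with the latest outcome, and the proof uses this variation to absorb every constraint imposed by later observations.

## 3 Burn-in, Follow-up and Statistical Inference

Let $K,k\ge2$, and consider the design

$$
0^{T_0}\,d\,0^{L-1},\qquad d=0,\dots,K,\qquad L\ge k.
$$

For the sigmoid basis, with $T_0>r$ and at least $r$ units per arm, it meets the burn-in and spacing assumptions of [12], and it meets their rank assumptions almost surely. By Corollary 1(b), it still leaves the lagged effects unidentified. We now measure the ambiguity.

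Fix a bounded density $p_0\ge4c_0>0$ on $[-1,1]$ with moments $\sigma_0,\dots,\sigma_m$. Let $\mathcal M_b$ be the class of models in which $\beta\in[b,2b]^r$, all entries of $w$ lie in $[1/2,2]$, and all $p_s\ge c_0$. Let $F$ be the prediction for the new query $(0^{T_0}1,\,2)$, an unseen composition of two interventions. Define

$$
\mathcal E_w=\sup\|w-w'\|_\infty,\qquad \mathcal E_F=\sup\big(\mathbb E(F-F')^2\big)^{1/2},
$$

where both suprema range over equivalent pairs in $\mathcal M_b$.

**Theorem 2.** *Under Assumption 1, for every sufficiently small $b>0$ there are constants $c,C,T_*>0$, independent of $T_0$ and $L$, such that for all $T_0\ge T_*$ and $L\ge k$,*

$$
\frac{e^{-CL}}{\sqrt{T_0}}\ \le\ \mathcal E_w,\ \mathcal E_F\ \le\ \frac{Ce^{-cL}}{\sqrt{T_0}}. \tag{5}
$$

*The lower bounds hold for pairs of models with the same $\pi$.*

Equivalent models generate identically distributed samples. Hence every estimator of $w$ has worst-case expected error at least $\mathcal E_w/2$, whatever the number of units, and the same holds for $F$ with $\mathcal E_F/2$. For fixed $L$, infinitely many units therefore cannot improve on the rate $T_0^{-1/2}$ at which a single unit's burn-in estimates its own $\beta$.

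## 4 Further Related Work

The closest results concern dynamic panels. Chamberlain [5] showed that sequential moment restrictions with multidimensional heterogeneity can fail to identify mean coefficients and common parameters. Lee [9] proved that the mean autoregressive coefficient is not identified from two waves, and characterized identified sets by infinite-dimensional linear programs. His counterexample perturbs the model by a function orthogonal to the constraints, an idea we also use. Bonhomme, Dano and Graham study parametric outcome models with unrestricted feedback into a covariate. They prove non-identification results at arbitrary horizons for binary choice [3] and characterize the valid moment functions [4]. Bonhomme [2] surveys this area. Tang and Yu [11] obtain point identification in a random-coefficient autoregression by using the full outcome distribution.

Our lower bounds hold at every horizon, with randomized treatments, known heterogeneity distribution and any fixed number of known noise moments. They also come with an exact converse. We know of no earlier version of the probe criterion or of the bounds (5).

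Identified sets that shrink exponentially with panel length occur in other models [7]. Using later observations to remove individual effects goes back at least to forward orthogonal deviations [1]. Inequality (11) below is a martingale counterpart of the geometric bias reduction of Deshpande et al. [8]. Inverting $r$ actions at a probe is analogous to inverting the regressors of several periods under strict exogeneity [6]. The burn-in estimator in our upper bound is standard projected stochastic approximation [10].

## 5 Conclusion

We studied what the compositional model identifies from the distribution of trajectories under finitely many moment restrictions.

**Findings.** Under our assumptions, exact identification comes from randomizing among at least $r$ actions, and it reaches backwards in time from those steps. With one intervention per unit, burn-in reduces the worst-case ambiguity at a square-root rate, while follow-up reduces it exponentially.

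**Limitations.** Our alternative models let the noise, beyond its first $m$ moments, depend on the unit and its past. We make no claim about the exactly Gaussian likelihood used by the algorithm of [12]. Assumption 1 excludes linear autoregressive bases. Theorem 2 is a worst-case statement, its least favourable $\pi$ depends on $T_0$, and its two constants in the exponent do not match.

**Future work.** It remains to find the exact exponent in (5), to construct efficient estimators for designs with probes, and to extend the positive half of Theorem 1 to a learned basis.

# Appendix

## A Proofs

### A.1 Preliminaries and examples

Let $q_0,\dots,q_m$ be the polynomials of degree at most $m$ with $\int x^jq_i\,dx=\mathbf 1\{i=j\}$. Put

$$
Q_i(y)=\sum_{j=0}^i\binom ij\sigma_{i-j}\,y^j .
$$

Then (2) is equivalent to $\int x^ip_s\,dx=Q_i(a_s\cdot\beta)$ for $0\le i\le m$.

Inverting the second Gram matrix in Assumption 1 gives uniformly bounded measurable functions $z_{il}(h,x)$ with

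$$
\int z_{il}(h,x)\,\frac{x^{j}}{\phi_{l'}(h,x)}\,dx=\mathbf 1\{i=j,\ l=l'\}.
$$

*Sigmoid bases.* Here $1/\phi_l=1+e^{-c_l}e^{-\alpha_lx}$. Exponentials with distinct rates are linearly independent over polynomials, so the functions $x^i/\phi_l$ are independent. The $\phi_l$ are analytic in $x$ and decay at distinct exponential rates as $x\to-\infty$, so they are independent too. Compactness in $(c_1,\dots,c_r)$ gives a uniform $\kappa$. Analyticity also shows that each new feature vector almost surely avoids any given proper subspace, which yields the rank assumptions of [12].

*Gaussian moments.* For small $\sigma$, Gauss–Hermite quadrature gives a probability measure on $m+1$ points of $(-1,1)$ with the first $m$ moments of $N(0,\sigma^2)$. Replace the atoms by narrow uniform bumps and add a small constant density. The Vandermonde matrix of the points is invertible, so a small change in the positive weights restores moments $0,\dots,m$. This gives a density $p_0$ as in Section 3.

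*Regular models.* Given $p_0$, define

$$
\tilde p(x;y_1,\dots,y_m)=p_0(x)+\sum_{i=1}^mq_i(x)\sum_{j=1}^i\binom ij\sigma_{i-j}\,y_1\cdots y_j. \tag{6}
$$

When all $|y_j|$ are small, this is a bounded density that is at least $2c_0$. It is affine in each $y_j$, and $\tilde p(x;y,\dots,y)$ has moments $Q_i(y)$. Setting every $y_j=a_s\cdot\beta$ gives transition densities satisfying (2) whenever $\beta$ is small enough.

### A.2 Two perturbation lemmas

Let $\mu$ be a law for $\beta$ with bounded support. Fix a centre $\beta_0$ and a scale $0<\rho\le1$, and put $u=(\beta-\beta_0)/\rho$. Let $\mathcal P$ be the space of polynomials in $\beta$ of degree at most $m$. For $P\in\mathcal P$, let $\|P\|$ be the sum of the absolute values of its coefficients in the variable $u$. Derivatives are also taken in $u$.

Call $\mu$ *$(\rho,\Gamma)$-spread* if, for some centre,

$$
\Gamma^{-1}\|P\|\le\int|P|\,d\mu\le\Gamma\|P\|\qquad\text{for all }P\in\mathcal P.
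$$

The Hahn–Banach theorem then gives functions $\xi_\alpha(\beta)$, for multi-indices $|\alpha|\le m$, with $|\xi_\alpha|\le\Gamma$ and $\int\xi_\alpha u^{\alpha'}d\mu=\mathbf 1\{\alpha=\alpha'\}$. We write $\xi_l$ for the function dual to the monomial $u_l$. Every law with a density and bounded support is $(1,\Gamma)$-spread for some $\Gamma$.

Fix effects $w,w'$ and put $\delta=\|w-w'\|_\infty$. In this subsection the $f_s$ may be any bounded nonnegative functions with $f_s=f_{s^-}p_s$, where $p_s$ satisfies (2). Call a bounded function $\Delta_s(\beta,x^{1:t})$ *invisible* if, at every $x^{1:t}$,

$$
\int\Delta_s\,d\mu=0,\qquad
\int(a'_{sd}\cdot\beta)^i(f_s+\Delta_s)\,d\mu=\int(a_{sd}\cdot\beta)^if_s\,d\mu \tag{7}
$$

for all $d\in A(s)$ and $1\le i\le m$. Say that $\Delta_s$ *extends* $\Delta_{s^-}$ if

$$
\int(x^t-a'_s\cdot\beta)^i(f_s+\Delta_s)\,dx^t=\sigma_i\,(f_{s^-}+\Delta_{s^-}),\qquad0\le i\le m. \tag{8}
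$$

**Lemma 1.** *Let Assumption 1 hold and let $\mu$ be $(\rho,\Gamma)$-spread. Let $s$ be a nonempty prefix. Suppose that $A(s)$ is empty, or that the matrix $\Psi$ with rows $\psi_{sd}$, $d\in A(s)$, has full row rank and a kernel vector with no zero entry. If $\delta\le\rho/C$, then every invisible $\Delta_{s^-}$ has an invisible extension $\Delta_s$ with*

$$
\|\Delta_s\|_\infty\le C\big(\|\Delta_{s^-}\|_\infty+\|f_s\|_\infty\,\delta/\rho\big).
$$

*The constant $C$ depends only on $r,K,k,m,\kappa,\Gamma,w$, the $\sigma_i$, and a bound on $|\beta|$.*

**Proof.** Fix $h=x^{1:t-1}$ and write $x=x^t$. All the formulas below are measurable in $h$. Put $\eta=\|\Delta_{s^-}\|_\infty+\|f_s\|_\infty\delta/\rho$.

*Step 1: match the moments in $x$.* Condition (8) says that $\int x^i\Delta_s\,dx=\zeta_i(\beta)$, where

$$
\zeta_i=Q_i(a'_s\cdot\beta)(f_{s^-}+\Delta_{s^-})-Q_i(a_s\cdot\beta)f_{s^-}.
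$$

Invisibility of $\Delta_{s^-}$ gives $\int\zeta_i\,d\mu=0$. Since $\|f_{s^-}\|_\infty\le\|f_s\|_\infty$, we also have $|\zeta_i|\le C\eta$. Thus $\Delta^0=\sum_i\zeta_i(\beta)q_i(x)$ satisfies (8), is bounded by $C\eta$, and has $\int\Delta^0d\mu=0$. If $A(s)$ is empty, we are done.

*Step 2: specify the correction.* For small $\delta$, the matrix $\Psi'$ formed from $w'$ also has full row rank. Using its pseudoinverse, set $J=I+(\Psi')^+(\Psi-\Psi')$. Then $\Psi'J=\Psi$ and $\|J-I\|\le C\delta$. Projecting the given kernel vector onto $\ker\Psi'$ gives a vector $n$ with $1/C\le|n_l|\le C$. Only finitely many matrices $\Psi$ can occur for a given $w$, so these constants do not depend on $s$ or $T$.

Put $\Phi_x=\operatorname{diag}\phi(h,x)$, $J_x=\Phi_x^{-1}J\Phi_x$ and $\nu_x=\Phi_x^{-1}n$. For $d\in A(s)$,

$$
a'_{sd}\cdot J_x\beta=a_{sd}\cdot\beta,\qquad a'_{sd}\cdot\nu_x=0. \tag{9}
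$$

Define a linear functional on $\mathcal P$ by

$$
\ell_x(P)=\int\big[P(J_x\beta)-P(\beta)\big]f_s\,d\mu-\int P\Delta^0\,d\mu .
$$

It vanishes on constants. Replacing $\beta$ by $J_x\beta$ moves $u$ by at most $C\delta/\rho$. Expanding $P$ and using $\int|u^\alpha|\,d\mu\le\Gamma$ gives $|\ell_x(P)|\le C\eta\|P\|$.

*Step 3: remove the moments of the correction.* Put $\bar\ell_i=\int x^i\ell_x\,dx$. On polynomials of degree less than $m$, define linear functionals by

$$
\Lambda_{il}(u^\alpha)=\frac{\bar\ell_i(u_lu^\alpha)}{|\alpha|+1}.
$$

Euler's identity for homogeneous polynomials, together with $\bar\ell_i(1)=0$, gives $\sum_l\Lambda_{il}(\partial_lP)=\bar\ell_i(P)$. Set

$$
\tilde\ell_x(P)=\ell_x(P)-\sum_{i,l}\frac{z_{il}(h,x)}{n_l}\,\Lambda_{il}(\nu_x\cdot\nabla P).
$$

This functional has norm at most $C\eta$, and it agrees with $\ell_x$ whenever $\nu_x\cdot\nabla P\equiv0$. Since $\nu_{x,l}=n_l/\phi_l(h,x)$, the duality property of the $z_{il}$ gives

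$$
\int x^j\tilde\ell_x(P)\,dx=\bar\ell_j(P)-\sum_l\Lambda_{jl}(\partial_lP)=0,\qquad 0\le j\le m.
$$

*Step 4: assemble.* Let

$$
\Delta_s=\Delta^0+\sum_\alpha\tilde\ell_x(u^\alpha)\,\xi_\alpha(\beta).
$$

By Step 3, this still satisfies (8), and it is bounded by $C\eta$. If $\nu_x\cdot\nabla P\equiv0$, then

$$
\int P\,(f_s+\Delta_s)\,d\mu=\int Pf_s\,d\mu+\int P\Delta^0d\mu+\ell_x(P)=\int P(J_x\beta)f_s\,d\mu.
$$

By (9), taking $P=1$ and $P=(a'_{sd}\cdot\beta)^i$ gives (7). $\square$

For each history $h$, choose a polynomial $\chi(h,\cdot)$ of degree at most $r(m+1)$ that has unit norm in $L^2(dx)$ and is orthogonal to the $r(m+1)$ functions $x^i/\phi_l(h,x)$. Gaussian elimination gives a measurable choice. The bound on the degree makes $\chi$ uniformly bounded.

**Lemma 2.** *Let Assumption 1 hold, let $\mu$ be $(\rho,\Gamma)$-spread, and let $w'=w$. Let $(s,d)$ be a new query. Suppose that $\psi_{sd}\cdot n=1$ and that $\psi_{sd'}\cdot n=0$ for all $d'\in A(s)$. Then, for any $\epsilon$,*

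$$
\Delta_s=\epsilon\,\chi\sum_l\frac{n_l}{\phi_l}\,\xi_l
$$

*is an invisible extension of $\Delta_{s^-}=0$, and $\int(a_{sd}\cdot\beta)\Delta_s\,d\mu=\epsilon\rho\chi$.*

**Proof.** The choice of $\chi$ gives $\int x^i\Delta_s\,dx=0$ for $i\le m$, which is (8). With $\nu_x=\Phi_x^{-1}n$, we have $\int P\Delta_s\,d\mu=\epsilon\chi\,\nu_x\cdot\nabla P|_{u=0}$. This vanishes for $P=1$ and for $P=(a_{sd'}\cdot\beta)^i$ with $d'\in A(s)$. For $P=a_{sd}\cdot\beta$, it equals $\epsilon\rho\chi$. $\square$

### A.3 Proof of Proposition 1

Take $\mu=\pi$ and $\rho=1$, and let the $f_s$ be as in Section 2.

We first check that Lemma 1 applies at every nonempty unresolved prefix. There $|A(s)|<r$, and $\Psi=W_{A(s)}\operatorname{diag}(\psi_{s0})$, where $W_{A(s)}$ consists of the rows of $W$ indexed by $A(s)$. General position gives full row rank. If $\ker\Psi$ lay in a coordinate hyperplane, a nontrivial combination of these rows would vanish on $r-1\ge|A(s)|$ columns, contrary to general position. A vector space is not a finite union of proper subspaces, so some kernel vector has no zero entry.

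**(i)** Set $\Delta_s=0$ at the empty prefix and at all resolved prefixes. The hypothesis on $w'$ makes (7) and (8) hold there. Construct the remaining $\Delta_s$ by Lemma 1, in order of length. They are all $O(\delta)$. Since each $f_s$ is bounded away from zero, for small $\delta$ the functions

$$
p'_s=\frac{f_s+\Delta_s}{f_{s^-}+\Delta_{s^-}}
$$

are bounded above and away from zero, and differ from $p_s$ by $O(\delta)$. By (8), they satisfy (2) with effects $w'$. Their product along $s$ is $f_s+\Delta_s$, whose integral against $\pi$ is $\bar f_s$ by (7).

**(ii)** The at most $r$ rows of $W$ indexed by $A(s)\cup\{d\}$ are independent, so the vector $n$ required by Lemma 2 exists. Use that lemma at $s$. Use Lemma 1 at all prefixes extending $s$, which are also unresolved. Put $\Delta=0$ elsewhere. For small $\epsilon$, the formula in (i) gives an equivalent regular model. Its prediction is $F_{s,d}+\epsilon\chi/\bar f_s$. $\square$

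### A.4 Proof of Proposition 2

Assumption 3 says that finitely many Gram determinants are nonzero. They are continuous in the transition densities at regular models, so each condition is open. It suffices to show that each is dense.

Let $s$ have length $t$, and let $v(x^{1:t})\in\mathbb R^r$ be bounded, with $\int(x^t)^iv\,dx^t=0$ for $0\le i\le m$. Take $\mu=\pi$ and $\rho=1$, and replace $p_s$ by

$$
p_s+\epsilon\,f_{s^-}^{-1}\sum_lv_l\,\xi_l(\beta).
$$

For small $\epsilon$ this gives a regular model. It leaves $\bar f_s$ and all shorter prefixes unchanged, and it adds $\epsilon v/\bar f_s$ to $B_s$.

For (a), take the $v_l$ to be nonzero functions of $x^t$ with disjoint supports and vanishing moments. The coordinates of $g_s$ change by $\epsilon$ times linearly independent functions. Their Gram determinant is thus a polynomial in $\epsilon$ with nonzero leading coefficient, so it is nonzero for arbitrarily small $\epsilon$.

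For (b), let $s$ be a probe. Its length is at least two, because the first two actions are idle. By (a) at the prefix $0$, we may assume that the diagonal functions $H^s_{ll}=\phi_l(x^1)\mathbb E[\beta_l\mid x^1]$ are independent. For bounded functions $\gamma_{ll'}$, take

$$
v_{l'}=\sum_{l\ne l'}\gamma_{ll'}(x^1)\,\frac{z_{0l}(x^{1:t})}{\phi_{l'}(x^{1:t})}.
$$

The required moments vanish by duality. Also by duality, the diagonal functions in (4) do not change, while for $l\ne l'$ the function $H^s_{ll'}$ changes by

$$
\epsilon\,\phi_l(x^1)\,\gamma_{ll'}(x^1)/\bar f_0(x^1).
$$

Choose the $\gamma_{ll'}$ so that these increments and the diagonal functions are jointly independent. The Gram determinant again has a nonzero leading coefficient in $\epsilon$. $\square$

### A.5 Proofs of Theorem 1 and Corollary 1

*Sufficiency.* Let $M'$ be any equivalent model, and let $s$ be a probe. Choose $r$ actions in $A(s)$, and let $\Psi$ and $\Psi'$ be the square matrices with rows $\psi_{sd}$ and $\psi'_{sd}$. The observable conditional mean of the next outcome under action $d$ is $\psi_{sd}\cdot g_s$. Hence

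$$
\Psi g_s=\Psi'g'_s .
$$

General position makes $\Psi$ invertible. By Assumption 3(a), the coordinates on the left are linearly independent, so $\Psi'$ is invertible too. Thus $g'_s=Gg_s$ for a constant matrix $G$.

The first two actions are idle. Computing $\mathbb E[X^2\mid X^1]$ in each model by the tower property gives

$$
\sum_lH^s_{ll}=\sum_l\phi_l(X^1)\,\mathbb E_s[B'_{s,l}\mid X^1]=\sum_{l,l'}G_{ll'}H^s_{ll'}.
$$

Assumption 3(b) forces $G=I$. Therefore $B'_s=B_s$ at every probe and, by the tower property, at every resolved prefix.

For a nonempty resolved $s$ and $d\in A(s)$, we now have $(\psi_{sd}-\psi'_{sd})\cdot g_s=0$. Assumption 3(a) gives $\psi'_{sd}=\psi_{sd}$. The empty prefix contributes only the zero exposure. Since $\log\psi_{sd}$ is the contrast $e_{sd}$, every contrast in $V$ is identified. By (3), so is every prediction with $s$ resolved and $e_{sd}\in V$.

*Necessity.* If $\lambda\notin V$, choose $\theta\perp V$ with $\theta\cdot\lambda\ne0$, and put $w'_{d,j}=e^{\epsilon\theta_{d,j}}w_{d,j}$. Proposition 1(i) gives an equivalent model in which the contrast differs.

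Suppose $s$ is resolved and $e_{sd}\notin V$. Apply the same construction with $\lambda=e_{sd}$. It has $\Delta_s=0$, so it multiplies $F_{s,d}$ by $e^{\epsilon\theta\cdot e_{sd}}\ne1$. By Assumption 3(a), $F_{s,d}$ is not almost surely zero, so the prediction changes. If $s$ is unresolved, apply Proposition 1(ii). All these models have the same $\pi$. $\square$

*Corollary 1.* In (a), there are fewer than $r$ actions, so there is no probe. In (b), a prefix containing an intervention has fewer than $r$ continuations, since levels cannot be repeated. Every resolved prefix is therefore idle, and $V$ involves only lag zero. In (c), each $00\,d\,0^{k-2}$ is a probe. Its initial segments and its idle continuation have the unit vectors for $(d,0),\dots,(d,k-1)$ among their exposures, so $V=\mathbb R^{Kk}$. $\square$

### A.6 Proof of Theorem 2

#### Lower bounds

*The baseline model.* Let $w_{2,0}=(3/2,1,\dots,1)$, and let every other effect vector be $\mathbf 1$. Let $\beta_l=b(1+U_l)$, with independent $U_l\sim\mathrm{Beta}(T_0,T_0)$. Use the transition densities obtained from (6). Since $|a_s\cdot\beta|\le4rb$, they are at least $2c_0$ when $b$ is small.

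*Representing the burn-in.* At each burn-in step, draw vectors $Z_1,\dots,Z_m\in\{b,2b\}^r$ with conditional mean $\beta$, all coordinates being independent given $\beta$. Then draw the outcome from $\tilde p(x;\phi\cdot Z_1,\dots,\phi\cdot Z_m)$. Because $\tilde p$ is affine in each argument, this reproduces the baseline model.

Let $\omega$ collect all the auxiliary draws. It ranges over a finite set, and

$$
f_{0^{T_0}}(\beta,x^{1:T_0})=\sum_\omega\mathbb P(\omega\mid\beta)\,\tau_\omega(x^{1:T_0}),
$$

where each density $\tau_\omega$ is positive and does not depend on $\beta$.

The law $\mu_\omega$ of $\beta$ given $\omega$ is a product of rescaled Beta laws with parameters in $[T_0,(m+1)T_0]$. Centre it at its mean and take $\rho=T_0^{-1/2}$. We claim that these laws are $(\rho,\Gamma)$-spread with one $\Gamma$ for all $T_0$ and $\omega$. For bounded $T_0$ there are only finitely many of them. Along any sequence with $T_0\to\infty$, a subsequence of the laws of $u$ converges, with all moments, to a nondegenerate Gaussian. Compactness of the unit sphere of $\mathcal P$ then bounds $\int|P|\,d\mu_\omega$ above and away from zero on that sphere, which proves the claim.

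For a prefix $s$ beyond the burn-in, let $f^\circ_s$ be the product of its transition densities after time $T_0$. Put $f^\circ_{0^{T_0}}=1$. Then $(2c_0)^L\le f_s^\circ\le C^L$. Each prefix beyond the burn-in has at most one continuation. A single positive row has a kernel vector with no zero entry, so Lemma 1 applies to $\mu_\omega$ and $f^\circ$ with a uniform constant.

*Changing an effect.* Replace $w_{1,k-1}$ by $(1+\delta)\mathbf 1$. As $k\ge2$, no lag-zero effect changes, so $\Delta^\omega_{0^{T_0}}=0$ is invisible. At most $L$ applications of Lemma 1 along each arm give invisible extensions with

$$
\|\Delta_s^\omega\|_\infty\le C^L\delta/\rho.
$$

Take $\delta=\rho e^{-C_1L}$, with $C_1$ large enough that the lemma applies and $|\Delta^\omega_s|\le f_s^\circ/3$. Leave the burn-in unchanged, and afterwards define

$$
f'_s=\sum_\omega\mathbb P(\omega\mid\beta)\,\tau_\omega\,(f_s^\circ+\Delta_s^\omega),\qquad p'_s=f'_s/f'_{s^-}.
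$$

Condition (8) is linear, so $p'$ satisfies (2) with effects $w'$. We have $2/3\le f'_s/f_s\le4/3$, and hence $p'_s\ge p_s/2\ge c_0$. Finally,

$$
\int(f'_s-f_s)\,d\pi=\sum_\omega\mathbb P(\omega)\,\tau_\omega\int\Delta_s^\omega\,d\mu_\omega=0.
$$

The two models are therefore equivalent members of $\mathcal M_b$, and $\mathcal E_w\ge\rho e^{-C_1L}$.

*Changing the prediction.* Now keep $w'=w$. Apply Lemma 2 at $s=0^{T_0}1$, with $d=2$ and $n=(2,-2,0,\dots,0)$. Extend along this arm by Lemma 1, and put $\Delta^\omega=0$ on the other arms. Taking $\epsilon=e^{-C_1L}$, with $C_1$ large, again gives $|\Delta^\omega|\le f^\circ/3$. The same mixture over $\omega$ defines an equivalent model in $\mathcal M_b$.

The function $\chi$ does not depend on $\omega$. Writing $\bar p$ for the observable conditional density in this arm, we get

$$
F'-F=\frac{\epsilon\rho\,\chi(x^{1:T_0+1})}{\bar p(x^{T_0+1}\mid x^{1:T_0})}.
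$$

Since $\bar p\le C$ and $\int\chi^2dx=1$, it follows that $\mathcal E_F\ge c\,\epsilon\rho$. This proves the lower bounds in (5).

#### Upper bounds

Take equivalent models $M,M'\in\mathcal M_b$. Within each arm, work under their common law of $X^{1:T}$, where $T=T_0+L$. Write $\|\cdot\|$ for the $L^2$ norm under this law, $|\cdot|$ for the Euclidean norm, and $\phi^t=\phi(X^{1:t})$. The posterior means $B_t$ and $B'_t$ are martingales with values in $[b,2b]^r$. Up to time $T_0$, they are the same in all arms. With $\gamma=c_0\kappa$, Assumption 1 gives, in either model,

$$
\mathbb E\big[\phi^t(\phi^t)^{\mathsf T}\mid X^{1:t-1},\beta\big]\succeq\gamma I.
$$

*Step 1: use the burn-in.* Start from $\hat\beta_0=b\mathbf 1$. With $\Pi$ the projection onto $[b,2b]^r$, set

$$
\hat\beta_j=\Pi\left[\hat\beta_{j-1}+\frac{\phi^{2j-1}\big(X^{2j}-\phi^{2j-1}\cdot\hat\beta_{j-1}\big)}{\gamma(j+1)}\right].
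$$

Let $E_j=\mathbb E|\hat\beta_j-\beta|^2$ in either model. Expanding the square gives, during the burn-in,

$$
E_j\le\Big(1-\frac2{j+1}\Big)E_{j-1}+\frac C{(j+1)^2}.
$$

By induction, $E_j\le C/(j+1)$ for $j\ge1$. Let $\hat\beta$ be the iterate with $j=\lfloor(T_0-1)/2\rfloor$. It is the same function of $X^{1:T_0-1}$ in both models. By Jensen's inequality,

$$
\|B_t-\hat\beta\|,\ \|B'_t-\hat\beta\|\le\varepsilon_0:=C/\sqrt{T_0}\qquad(t\ge T_0). \tag{10}
$$

In particular, $N_t=B_t-B'_t$ satisfies $\|N_t\|\le2\varepsilon_0$ for these $t$.

*Step 2: a martingale inequality.* Let $Y$ be a bounded $\mathbb R^r$-valued martingale with $\phi^t\cdot Y_t=0$. Then

$$
\gamma\|Y_{t-1}\|^2\le\|\phi^t\cdot Y_{t-1}\|^2=\|\phi^t\cdot(Y_t-Y_{t-1})\|^2\le r\big(\|Y_t\|^2-\|Y_{t-1}\|^2\big).
$$

With $\vartheta=(1+\gamma/r)^{-1/2}<1$, this reads

$$
\|Y_{t-1}\|\le\vartheta\|Y_t\|. \tag{11}
$$

*Step 3: relate effects to posterior means.* Put $\delta_{d,j}=w_{d,j}-w'_{d,j}$. In arm $d\ge1$, let $T_0\le t<T$ and $j=\min(t-T_0,k-1)$. The two models agree on the conditional mean of $X^{t+1}$, so

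$$
\phi^t\cdot(\delta_{d,j}\odot B_t)=-\phi^t\cdot(w'_{d,j}\odot N_t). \tag{12}
$$

Compare $B_t$ on the left with $\hat\beta$, which is determined before time $t$ and has entries at least $b$. By (10), the left side has norm at least $(b\sqrt\gamma-\varepsilon_0)|\delta_{d,j}|$. For $T_0\ge T_*$ and $0\le j<k$, it follows that

$$
|\delta_{d,j}|\le C\|N_{T_0+j}\|\le C\varepsilon_0. \tag{13}
$$

*Step 4: use the follow-up.* In the idle arm, $\phi^t\cdot N_t=0$ for all $t<T$. Iterating (11) gives $\|N_{T_0}\|\le2\varepsilon_0\vartheta^{L-1}$. This bound holds in every arm, since the arms share the burn-in.

In arm $d\ge1$, consider the martingale

$$
Y_t=\delta_{d,k-1}\odot B_t+w'_{d,k-1}\odot N_t.
$$

By (12), $\phi^t\cdot Y_t=0$ for $T_0+k-1\le t<T$. By (10) and (13), $\|Y_{T-1}\|\le C\varepsilon_0$. Put $\varepsilon_1=\varepsilon_0\vartheta^{L-k}$. Inequality (11) and the monotonicity of martingale norms give

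$$
\|Y_t\|\le C\varepsilon_1\qquad(t\le T_0+k-1).
$$

At $t=T_0$, this yields $b|\delta_{d,k-1}|\le\|Y_{T_0}\|+2\|N_{T_0}\|\le C\varepsilon_1$. Solving the definition of $Y_t$ for $N_t$ then gives $\|N_t\|\le C\varepsilon_1$ for $t\le T_0+k-1$. The first inequality in (13) now bounds every $|\delta_{d,j}|$ by $C\varepsilon_1$.

Finally, (3) gives, in arm $1$,

$$
\|F-F'\|\le C\big(\|w-w'\|_\infty+\|N_{T_0+1}\|\big)\le C\varepsilon_1,
$$

because $T_0+1\le T_0+k-1$. Since $k$ is fixed, these are the upper bounds in (5). $\square$
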